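# An exact criterion for full indexability in a make-to-stock production system

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a facility which shares a resource among products made to stock. Demands are Poisson, production times are exponential, and production rates are positive, strictly increasing and strictly concave in the resource allocated. Index heuristics for this system require each product to be fully indexable. Hodge and Glazebrook gave a sufficient condition for this property, which holds only for small holding costs. We give a necessary and sufficient one: at every resource charge, it must be optimal to idle from an explicit hedging point upwards. With a finite backorder limit, the non-indexable holding costs form a union of open intervals whose left ends are given in closed form. With finite storage as well, this yields the best possible small holding cost guarantee. With unlimited storage, and under natural stability conditions, that guarantee is reversed. Outside an explicit class of products, full indexability fails for every sufficiently small positive holding cost. It nevertheless holds at holding cost zero, a case previously left open. An example shows that a non-indexable product can have three fair charges for the same unit of resource.

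**Keywords** Backordering · Dynamic resource allocation · Full indexability · Hedging point · Make-to-stock policy · Restless bandits

**Mathematics Subject Classification** 90B30 · 90C40 · 60K25

## 1 Introduction

A facility holds stocks of several products and divides a limited resource among them as their inventory levels change. Extra resource speeds up production, with diminishing returns. Costs arise from stock held, from backorders and from lost sales. If the resource constraint is replaced by a charge per unit used, the problem separates into single product problems. A product is *fully indexable* when its optimal use of the resource falls, in every state, as the charge rises. Each unit of resource then has a fair charge, or index, and these indices define a greedy allocation rule. This paper determines which products are fully indexable.

The relaxation and the notion of indexability are due to Whittle [12]. Veatch and Wein [10] and Niño-Mora [7] applied them to make-to-stock queues in which production is either on or off. Glazebrook et al. [4] defined full indexability for a divisible resource and proved it for models of service control and asset management. Weber and Weiss [11] and Hodge and Glazebrook [6] obtained asymptotic optimality of index rules under further conditions. For general projects with several actions, Niño-Mora [8] gives sufficient conditions for indexability based on partial conservation laws. Gast et al. [2] give a fast numerical test for projects with two actions.

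The closest work is Hodge and Glazebrook [5], whose model we use. Their Theorem 1 establishes full indexability when every difference of the bias function is strictly decreasing in the reciprocal of the charge. They verify this hypothesis for small holding costs, give two non-indexable examples, and supply an algorithm which tests any given finite instance. They leave open the case of unlimited storage with no holding cost. We know of no earlier characterisation of the fully indexable products in this model.

Write $h$ for the holding cost rate, $N$ for the storage limit and $M$ for the backorder limit. Under the assumptions of Sect. 2, which include stability conditions when $M$ or $N$ is infinite, we prove the following.

- Full indexability is equivalent to one inequality, at a hedging point given in closed form (Theorem 1). The hypothesis of [5, Theorem 1] can hold only when that point is $N$.
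- For $M<\infty$, the non-indexable values of $h$ form a union of open intervals, at most one for each state (Theorem 2). For finite $N$ this gives the best constant in [5, Corollary 1].
- For $N=\infty$ and $M<\infty$, a product is either fully indexable for all $h>0$ or non-indexable for all small $h>0$. An explicit condition on the rates decides which (Theorem 3).
- For $M=N=\infty$, the criterion is a comparison of two newsvendor fractiles (Theorem 4).
- For $N=\infty$ and $h=0$, the product is fully indexable (Theorem 5).

Section 2 describes the model and Sect. 3 contains these results. Section 4 gives examples, one of which shows that a pattern observed numerically in [5, Sect. 4.2] does not hold in general. Two proofs are placed in appendices.

## 2 The model

Since full indexability is a property of a single product, we consider one product throughout. Its inventory level $X$ lies in $\Omega=\{i\in\mathbb Z:-M\le i\le N\}$, where $0\le M\le\infty$ and $1\le N\le\infty$. Demand lowers $X$ by one at rate $\mu>0$, unless $X=-M$. Resource level $a\in\{0,\dots,S\}$, where $S\geq1$, raises $X$ by one at rate $\lambda(a)$, unless $X=N$. As in [5], $\lambda$ is strictly positive, strictly increasing and strictly concave. We write $\rho_a=\lambda(a)/\mu$, and we call level $0$ *idling*.

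The inventory cost rate is
$$f(i)=s(i)+h\,i^+,\qquad s(i)=b\,i^-+D\mu I(i=-M),$$
where $h,b,D\ge0$ and the shortage cost $s$ is not identically zero. For an unbounded state space we also assume that

- $\lambda(0)<\mu$ if $M$ or $N$ is infinite;
- $\lambda(S)>\mu$ if $M=\infty$;
- $h>0$ if $N=\infty$, except in Theorem 5.

The function $f$ is valley shaped, in the sense that
$$j<k<l\ \Longrightarrow\ f(k)\le\max\{f(j),f(l)\},\ \text{ with equality only if } f(k)=\min f. \tag{1}$$
It is not constant if $\Omega$ has three or more states.

A *policy* is a map $\pi:\Omega\to\{0,\dots,S\}$, with $\pi(N)=0$ if $N<\infty$. It is *stable* if it has a stationary distribution $p^\pi$ with $E_\pi|X|<\infty$. All policies are stable when $\Omega$ is finite. Otherwise $f$ grows linearly in each unbounded direction, and the remaining policies have infinite average cost. For stable $\pi$ put
$$F^\pi=E_\pi f(X),\qquad A^\pi=E_\pi\pi(X),\qquad \gamma^\pi(c)=cF^\pi+A^\pi .$$
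Here $c>0$ is the reciprocal of the resource charge. Problem $\bar P(c)$ is to minimise $\gamma^\pi(c)$, and its value is $\gamma(c)$.

**Definition 1** ([4, 5]) The product is *fully indexable* if there are optimal policies $\pi_c$ for $\bar P(c)$, $c>0$, such that $\pi_c(i)$ is non-decreasing in $c$ for every $i$.

## 3 The single product problem and necessary and sufficient conditions for full indexability

### 3.1 DP formulation of $\bar P(c)$

The tools of this subsection are standard. They are the differenced bias of [5], the policy improvement identity [9], and the convex conjugate form of the optimality equations used by George and Harrison [3].

Put
$$\theta_a=\{\lambda(a+1)-\lambda(a)\}^{-1}\quad(0\le a<S),\qquad \psi(y)=\max_a\{\lambda(a)y-a\},$$
with $\theta_{-1}=-\infty$ and $\theta_S=\infty$. The $\theta_a$ are strictly increasing, and $a$ is a *maximiser* for $\psi(y)$ exactly when $\theta_{a-1}\le y\le\theta_a$. The function $\psi$ is convex and strictly increasing. Also $\psi(y)\ge\lambda(0)y$, with equality exactly when $y\le\theta_0$.

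For stable $\pi$ and $-M\le i<N$ define
$$u_i^\pi=\frac{\sum_{j\le i}p^\pi(j)\{f(j)-F^\pi\}}{\mu p^\pi(i+1)},\qquad v_i^\pi(c)=\frac{\sum_{j\le i}p^\pi(j)\{cf(j)+\pi(j)-\gamma^\pi(c)\}}{\mu p^\pi(i+1)}.$$
Thus $v_i^\pi$ is affine in $c$ with slope $u_i^\pi$. In the notation of [5] it is $-\Delta^\pi(c,i+1)$. The sign of $u_i^\pi$ is that of $F^\pi-E_\pi[f\mid X>i]$, and also that of $E_\pi[f\mid X\le i]-E_\pi[f\mid X>i]$.

Set $v^\pi_{-M-1}=v^\pi_N=0$ at finite ends. Detailed balance gives
$$\mu v^\pi_{i-1}=\gamma^\pi(c)-cf(i)+\lambda(\pi(i))v^\pi_i-\pi(i),\qquad i\in\Omega. \tag{2}$$
Suppose that $v^\pi_i$ grows at most linearly in $|i|$ and that $\pi'$ is stable. Averaging (2) under $p^{\pi'}$ gives
$$\gamma^{\pi'}(c)-\gamma^\pi(c)=\sum_{i<N}p^{\pi'}(i)\Big[\{\lambda(\pi(i))v_i^\pi-\pi(i)\}-\{\lambda(\pi'(i))v_i^\pi-\pi'(i)\}\Big]. \tag{3}$$
When this holds for all $c$, the coefficients of $c$ satisfy
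$$F^{\pi'}-F^\pi=\sum_{i<N}p^{\pi'}(i)\{\lambda(\pi(i))-\lambda(\pi'(i))\}u_i^\pi. \tag{4}$$

For $-M\le i<N$ and a function $g$ on $\Omega$, let
$$\ell_i(g)=\frac{\sum_{j\le i}\rho_S^{\,j}g(j)}{\sum_{j\le i}\rho_S^{\,j}},\qquad m_i(g)=\frac{\sum_{j>i}\rho_0^{\,j}g(j)}{\sum_{j>i}\rho_0^{\,j}},\qquad t_i=\frac1\mu\sum_{j>i}\rho_0^{\,j-i-1},\qquad \beta_i=\frac{\theta_0}{t_i},$$
where the sums run over $\Omega$. We abbreviate $\ell_i(f)$ and $m_i(f)$ to $\ell_i$ and $m_i$. Note that $\beta_i$ is non-decreasing in $i$.

If $\pi$ uses level $S$ in all states below $i$, then $E_\pi[g\mid X\le i]=\ell_i(g)$. If $\pi$ idles in all states above $i$, then $E_\pi[g\mid X>i]=m_i(g)$ and
$$v_i^\pi(c)=t_i\{\gamma^\pi(c)-cm_i\}. \tag{5}$$

Call a policy *regular* if it idles in all sufficiently high states when $N=\infty$, and uses $S$ in all sufficiently low states when $M=\infty$. Appendix A shows that (3) and (4) apply to every regular $\pi$, and proves the next result.

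**Lemma 1** *For each $c>0$ optimal policies exist. They are all regular and share the same sequence $v^\pi(c)=v(c)$, which satisfies*
$$\mu v_{i-1}(c)=\gamma(c)-cf(i)+\psi(v_i(c)),\qquad i\in\Omega. \tag{6}$$
*A policy is optimal if and only if $\pi(i)$ is a maximiser for $\psi(v_i(c))$ at every $i<N$. On compact subintervals of $(0,\infty)$, $\gamma$ is the minimum of finitely many affine functions. If $\Omega$ is finite, (6) has no other solution $(\gamma,v)$ with $v_{-M-1}=v_N=0$.*

A policy which is optimal at an interior point of an interval where $\gamma$ is affine is optimal on the whole closed interval. Hence each $v_i$ is continuous and piecewise affine.

### 3.2 A necessary and sufficient condition for full indexability

We first show that the slopes $u_i^\pi$ change sign at most once. This refines the argument of [5, Proposition 5].

**Lemma 2** *Let $\pi$ be stable and $-M\le i<j<N$. If $u_i^\pi\le0$ then $u_j^\pi<0$.*

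*Proof* Suppose that $u_i^\pi\le0\le u_j^\pi$. Then $f\le F^\pi$ at some state not above $i$, and also at some state above $j$. Since $F^\pi>\min f$, (1) gives $f(k)<F^\pi$ for $i<k\le j$. The numerator of $u_j^\pi$ is therefore strictly smaller than that of $u_i^\pi$, a contradiction. □

Let $\sigma_i$ be the *base-stock policy* which uses $S$ in states below $i$ and idles in all other states. Write $x(j)=j^+$ and define
$$h_i=\frac{\ell_i(s)-m_i(s)}{m_i(x)-\ell_i(x)},\qquad -M\le i<N. \tag{7}$$
The numerator and denominator are positive and do not depend on $h$. The difference $m_i-\ell_i$ has the sign of $h-h_i$.

The $h_i$ are strictly decreasing in $i$. To see this, take $h=h_i$ and use the policy $\sigma_{i+1}$. Then $u_i=0$, so $u_{i+1}<0$ by Lemma 2, which says that $h_i>h_{i+1}$.

If $N=\infty$ then $h_i\to0$ as $i\to\infty$. Indeed, for $i\geq0$ the denominator is at least $i+1-\ell_i(x)\ge1$. When $\rho_S\ge1$ the numerator tends to zero. When $\rho_S<1$ both the numerator and $\ell_i(x)$ are bounded. If $M=\infty$ then $h_i\to\infty$ as $i\to-\infty$, since the numerator is at least $b$ and $m_i(x)\to0$. The following therefore defines a state of $\Omega$.

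**Definition 2** The *hedging point* is $n=\min\{i:h>h_i\}$, with $n=N$ if there is no such $i$.

**Lemma 3** *The policy $\sigma_n$ minimises $F^\pi$. The minimum $F^*$ satisfies $F^*\ge m_{n-1}$ if $n>-M$, and $F^*<m_n$ if $n<N$. Further, $m_i$ is non-decreasing over $n\le i<N$.*

*Proof* Under $\sigma_n$, the slopes $u_{n-1}$ and $u_n$ have the signs of $\ell_{n-1}-m_{n-1}\ge0$ and $\ell_n-m_n<0$, whenever these are defined. This gives both inequalities for $F^{\sigma_n}$. By Lemma 2, $u_i\ge0$ for all $i<n$ and $u_i<0$ for all $i\ge n$. So (4) shows that $\sigma_n$ minimises $F^\pi$.

Suppose that $m_{i+1}<m_i$ for some $i\ge n$. As $m_i$ is a convex combination of $f(i+1)$ and $m_{i+1}$, we have $f(i+1)\ge m_i>m_{i+1}$. Some state above $i+1$ thus costs less than $f(i+1)$. By (1), $f(j)\ge f(i+1)$ for all $j\le i$. Then $\ell_i\ge m_i$, contrary to $h>h_i$. □

At and above the hedging point, the decision whether to produce can be read from $\gamma(c)$ alone.

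**Lemma 4** *Let $n\le i<N$ and put $z_j=t_j\{\gamma(c)-cm_j\}$. If $\gamma(c)\le cm_i+\beta_i$, then $v_j(c)=z_j\le\theta_0$ for all $i\le j<N$. Otherwise $v_i(c)>\theta_0$.*

*Proof* From the definitions,
$$\mu z_{j-1}=\gamma(c)-cf(j)+\lambda(0)z_j,$$
where $z_N=0$ if $N$ is finite. If $N=\infty$ then $z_j=v_j$ for all large $j$, by regularity and (5). Comparing with (6) and using $\psi(y)\ge\lambda(0)y$, downward induction gives $v_j\ge z_j$ for all $j$. If $\gamma(c)>cm_i+\beta_i$, it follows that $v_i\ge z_i>\theta_0$.

If $\gamma(c)\le cm_i+\beta_i$, the same inequality holds at every $j\ge i$, because $m_j$ and $\beta_j$ are non-decreasing there. Thus $z_j\le\theta_0$ and $\psi(z_j)=\lambda(0)z_j$ for $j\geq i$. The induction then gives equality. □

We can now state the main result.

**Theorem 1** *If $n=N$ the product is fully indexable. If $n<N$, the following are equivalent:*

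(a) *the product is fully indexable;*

(b) *for every $c>0$, some optimal policy for $\bar P(c)$ idles in all states $i\ge n$;*

(c) *$\gamma(c)\le cm_n+\beta_n$ for every $c>0$.*

*Proof* (a) ⇒ (c). We have $\gamma(c)\le cF^*+S$ and $F^*<m_n$. For large $c$, Lemma 4 therefore gives $v_n(c)=z_n<0$, and every optimal policy idles in state $n$. A family $\pi_c$ as in Definition 1 must then idle in state $n$ for all $c$. So $v_n(c)\le\theta_0$ for all $c$, and Lemma 4 gives (c).

(c) ⇒ (b). By Lemma 4, idling is a maximiser in every state $i\ge n$. Now apply Lemma 1.

(b) ⇒ (a). This argument also covers $n=N$, where (b) holds automatically. Let $\pi_c$ choose the smallest maximiser in each state. It is optimal, and by (b) it idles in all states $i\ge n$. It is enough to show that $v_i$ is non-decreasing for each $i<n$.

Take an interval on which $\gamma$ is affine, and let $\pi=\pi_c$ for an interior point $c$. On this interval $v_i=v_i^\pi$, with slope $u_i^\pi$. Since $\pi$ idles above $n-1$, the slope $u_{n-1}^\pi$ has the sign of
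$$F^\pi-m_{n-1}\ge F^*-m_{n-1}\ge0 .$$
Lemma 2 gives $u_i^\pi\ge0$ for every $i<n$. Continuity of $v_i$ completes the proof. □

**Remark 1** Let $N<\infty$ and $h>h_{N-1}$. Then $F^*<m_n\le m_{N-1}=f(N)$, so
$$\Delta(c,N)=\{cf(N)-\gamma(c)\}/\mu\to\infty\qquad(c\to\infty).$$
The hypothesis of [5, Theorem 1] therefore fails. That theorem is thus contained in the case $n=N$ of Theorem 1, and the equivalence decides every remaining case.

**Remark 2** For a fully indexable product we may take $\inf\{c:v_i(c)>\theta_a\}$ as the $c$-index for raising the resource above level $a$ in state $i$. It is infinite for $i\ge n$, so full indexability is compatible with idling well below the storage limit.

### 3.3 The holding costs which give full indexability

Let $\Pi_i$ be the set of stable policies which idle in all states $j\ge i$. A *mixture* $\nu$ on $\Pi_i$ is a finitely supported probability distribution on it. The quantities $F^\nu$, $A^\nu$, $p^\nu$ and $E_\nu$ are the corresponding averages. For $i<N$ put
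$$R_i(\nu)=\frac{E_\nu s(X)-m_i(s)}{m_i(x)-E_\nu X^+}.$$
The denominator is positive, because under each policy in $\Pi_i$ the conditional means of $X^+$ above $i$ and up to $i$ are $m_i(x)$ and something smaller. Hence
$$F^\nu\le m_i\iff h\ge R_i(\nu). \tag{8}$$

**Lemma 5** *We have $R_i(\nu)\ge h_i$, with equality exactly when $\nu$ is concentrated on $\sigma_i$.*

*Proof* The ratio $R_i$ does not depend on $h$, so take $h=h_i$. Then $F^{\sigma_i}=m_i$ and $u_i^{\sigma_i}=0$. By Lemma 2, $u_j^{\sigma_i}>0$ for $j<i$. By (4), $F^\pi>m_i$ for every other $\pi\in\Pi_i$. The claim follows. □

When $M<\infty$ the set $\Pi_i$ is finite and contains the policy which always idles. We may then define
$$\kappa_i=\min\{R_i(\nu):\nu\text{ is a mixture on }\Pi_i,\ A^\nu\le\beta_i\}.$$
This is a finite number which does not depend on $h$.

**Theorem 2** *Let $M<\infty$. The product fails to be fully indexable if and only if*
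$$h\in\bigcup_{-M\le i<N}(h_i,\kappa_i).$$
*The $i$th interval is non-empty if and only if $A^{\sigma_i}>\beta_i$.*

*Proof* Suppose that the product is not fully indexable. Then $n<N$ and $h>h_n$. If $h\ge\kappa_n$, (8) would supply a mixture with $F^\nu\le m_n$ and $A^\nu\le\beta_n$. Since $\gamma(c)\le cF^\nu+A^\nu$, condition (c) of Theorem 1 would hold. Hence $h<\kappa_n$.

Conversely, let the product be fully indexable and let $h>h_i$, so that $i\ge n$. By Theorem 1 and Lemma 3,
$$\min_{\pi\in\Pi_i}\{c(F^\pi-m_i)+(A^\pi-\beta_i)\}\le0\qquad\text{for all }c>0. \tag{9}$$
The points $(F^\nu-m_i,A^\nu-\beta_i)$ form a compact convex set. If this set missed the quadrant $(-\infty,0]^2$, some linear form with non-negative coefficients would be strictly positive on it. By compactness both coefficients could be made positive, contradicting (9). So some mixture has $F^\nu\le m_i$ and $A^\nu\le\beta_i$. By (8), $h\ge\kappa_i$.

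The last assertion follows from Lemma 5. □

The quantity $A^{\sigma_i}=S\,P_{\sigma_i}(X<i)$ is a ratio of geometric sums. We thus obtain the sharp form of Corollaries 1 and 2 of [5].

**Corollary 1** *Let $M,N<\infty$. The largest $\bar h$ such that the product is fully indexable for every $h\le\bar h$ is*
$$\bar h=\min\{h_i:A^{\sigma_i}>\beta_i\},\qquad\min\emptyset=\infty .$$
*In particular, the product is fully indexable for all $h$ if and only if $A^{\sigma_i}\le\beta_i$ for all $i$. This condition involves none of the cost parameters.*

### 3.4 Unlimited storage

Now let $N=\infty$. Every $\beta_i$ equals
$$\beta=\frac{\mu-\lambda(0)}{\lambda(1)-\lambda(0)}.$$
Put $e(a)=a-\theta_0\{\lambda(a)-\lambda(0)\}$. Then $e(0)=e(1)=0$, and concavity gives
$$e(a)\ge(\theta_1-\theta_0)\{\lambda(a)-\lambda(1)\}>0,\qquad a\ge2. \tag{10}$$
Summing the balance equations, we find that
$$E_\pi\lambda(\pi(X))=\mu\{1-p^\pi(-M)\},\qquad A^\pi=\beta+E_\pi e(\pi(X))-\theta_0\mu p^\pi(-M), \tag{11}$$
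where $p^\pi(-M)=0$ if $M=\infty$.

The next theorem shows that the small holding cost guarantee of [5] depends on the storage limit being finite.

**Theorem 3** *Let $N=\infty$, $M<\infty$ and $\lambda(0)<\mu$.*

(i) *If $S=1$ or $S\le\beta$, the product is fully indexable for every $h>0$.*

(ii) *Otherwise, it fails to be fully indexable for every sufficiently small $h>0$.*

*Proof* In case (i) every stable policy has $A^\pi\le\beta$. This is immediate if $S\le\beta$ and follows from (11) if $S=1$. All the intervals in Theorem 2 are therefore empty.

For (ii), suppose that full indexability holds along a sequence $h\downarrow0$. Then $n\to\infty$, because each $h_i$ is positive. By Theorem 2, for each such $h$ there is a mixture $\nu$ on $\Pi_n$ with
$$F^\nu\le m_n,\qquad A^\nu\le\beta .$$
For $n\ge1$ we have $m_n=h\{n+(1-\rho_0)^{-1}\}=m_{n-1}+h$. We distinguish two cases.

*Case 1: $\rho_S\le1$.* Let $B_k=E_{\sigma_k}s(X)$. Raising birth rates makes the stationary distribution stochastically larger, so $B_k$ decreases to a limit $B_\infty$. Since $F^*\le F^{\sigma_k}$ for each fixed $k$, we have $\limsup F^*\le B_\infty$ as $h\downarrow0$. By Lemma 3,
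$$E_\nu s(X)-B_n\le F^*+h-B_\infty ,$$
and the right-hand side has non-positive upper limit.

Let $d=s(-M)-s(-M+1)>0$. The function $s(j)-dI(j=-M)$ is non-increasing, and $p^{\sigma_n}$ stochastically dominates $p^\nu$. Hence
$$E_\nu s(X)-B_n\ge d\{p^\nu(-M)-p^{\sigma_n}(-M)\}.$$
As $p^{\sigma_n}(-M)\to1-\rho_S$, we obtain $\limsup p^\nu(-M)\le1-\rho_S$. By (11), the mean production rate under $\nu$ tends to $\lambda(S)$. This forces $A^\nu\to S>\beta$, a contradiction.

*Case 2: $\rho_S>1$.* We write $C$ for constants which do not depend on $h$. From (7),
$$h\le h_{n-1}\le\ell_{n-1}(s)\le C\rho_S^{-n}.$$
Since $s(-M)p^\nu(-M)\le F^\nu\le m_n$, it follows that
$$p^\nu(-M)\le Cn\rho_S^{-n}. \tag{12}$$

On the other hand, $A^\nu\le\beta$ and (11) show that the mean of $e$ under $\nu$ is at most $\theta_0\mu p^\nu(-M)$. By (10) and detailed balance,
$$p^\nu(i+1)\le\rho_1p^\nu(i)+\frac{\theta_0}{\theta_1-\theta_0}\,p^\nu(-M).$$
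Put $r=\max\{1,\rho_1\}$, so that $r<\rho_S$. Iteration gives $p^\nu(i)\le Cnr^np^\nu(-M)$ for $i\le n$. Above $n$ the probabilities decrease geometrically with ratio $\rho_0$. Summing over $\Omega$ and using (12), we get $1\le Cn^3(r/\rho_S)^n$. This is false for large $n$. □

When backorders are also unlimited, both ends of the intervals have closed forms. For $\lambda(a)>\mu$, let $q_i(a)$ be the stationary probability that $X<0$ under the policy which uses level $a$ below $i$ and idles elsewhere. It is strictly decreasing in $i$, and summing geometric series gives
$$q_i(a)=\frac{1-\rho_0}{1-\rho_0/\rho_a}\,\rho_a^{-(i+1)},\qquad i\ge-1. \tag{13}$$

**Theorem 4** *Let $M=N=\infty$, $\lambda(0)<\mu<\lambda(S)$ and $h,b>0$. The product is fully indexable if and only if $\lambda(1)>\mu$ and no integer $i$ satisfies*
$$q_i(S)<\frac{h}{h+b}<q_i(1). \tag{14}$$
*If $S\ge2$, full indexability fails for every sufficiently small $h>0$.*

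*Proof* Put $\eta=h/(h+b)$. The stationary distribution under $\sigma_{i+1}$ is that under $\sigma_i$ shifted by one. The classical newsvendor calculation (see [1]) gives
$$F^{\sigma_{i+1}}-F^{\sigma_i}=(h+b)\{\eta-q_i(S)\}.$$
Both costs are averages of $\ell_i$ and $m_i$, and $\sigma_{i+1}$ puts more weight on $m_i$. Hence $h-h_i$ has the sign of $\eta-q_i(S)$.

If $\lambda(1)>\mu$, the same reasoning applies to the product restricted to levels $0$ and $1$. Write $\sigma_i'$ and $h_i'$ for its base-stock policies and thresholds. Then $h-h_i'$ has the sign of $\eta-q_i(1)$. So (14) has no solution exactly when $h\ge h_n'$.

Suppose that $\lambda(1)>\mu$ and $h\ge h_n'$. By (8) and Lemma 5 for the restricted product, $F^{\sigma_n'}\le m_n$. By (11), $A^{\sigma_n'}=\beta$. Condition (c) of Theorem 1 follows.

Conversely, suppose that the product is fully indexable. Choose $c_k\downarrow0$ and optimal policies $\pi_k\in\Pi_n$. Condition (c) and (11) give
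$$c_kF^{\pi_k}+E_{\pi_k}e(\pi_k(X))\le c_km_n .$$
In particular $F^{\pi_k}\le m_n$, so the stationary distributions are tight. Along a subsequence, $\pi_k$ converges pointwise to a policy $\pi$ and $p^{\pi_k}$ converges to a probability distribution. This limit satisfies the balance equations for $\pi$.

By Fatou's lemma, $F^\pi\le m_n$ and $E_\pi e(\pi(X))=0$. Thus $\pi\in\Pi_n$, and by (10) it uses only levels $0$ and $1$. Stability of $\pi$ forces $\lambda(1)>\mu$. Then (8) and Lemma 5 for the restricted product give $h\ge R_n(\pi)\ge h_n'$.

Finally let $S\ge2$. If $\lambda(1)\le\mu$, full indexability fails for every $h>0$. Otherwise (13) gives $q_{i+1}(1)>q_i(S)$ for all large $i$. Successive intervals in (14) then overlap and cover all small $\eta>0$. □

There remains the case left open after Proposition 6 of [5]. When $h=0$ and $N=\infty$, a policy without a stationary distribution can have finite cost. We therefore admit all policies, and measure cost by the upper limit of the expected time average of $cf(X)+\pi(X)$. A policy is optimal if it minimises this quantity from every initial state.

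**Theorem 5** *Let $N=\infty$, $h=0$ and $\lambda(0)<\mu$, with $\lambda(S)>\mu$ if $M=\infty$. Then the product is fully indexable.*

The proof is in Appendix B. Together with Theorems 3 and 4, it shows that full indexability can hold at $h=0$ and fail at every nearby positive value.

### 3.5 An algorithmic check for full indexability

Condition (c) of Theorem 1 can be checked without finding any optimal policy. Let $M<\infty$ and $n<N$. Set $y_n(c)=\theta_0$ and
$$\mu y_{i-1}(c)=c\{m_n-f(i)\}+\beta_n+\psi(y_i(c)),\qquad i=n,n-1,\dots,-M .$$
Write $\Phi(c)=y_{-M-1}(c)$.

**Proposition 1** *The function $\Phi$ is convex and piecewise affine. The product is fully indexable if and only if $\Phi(c)\ge0$ for all $c>0$.*

*Proof* The first assertion follows by induction, since $\psi$ is increasing, convex and piecewise affine.

If $\gamma(c)\le cm_n+\beta_n$, Lemma 4 gives $v_n\le y_n$. Comparison with (6) gives $v_i\le y_i$ for all $i\le n$, so $\Phi(c)\ge v_{-M-1}=0$. If $\gamma(c)>cm_n+\beta_n$, all these inequalities are strictly reversed and $\Phi(c)<0$. Now apply Theorem 1. □

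The check thus consists of finding $n$ from (7) and minimising one convex function of one variable. Each evaluation of $\Phi$ takes $M+n+1$ evaluations of $\psi$.

## 4 Numerical examples

All values below are exact, and $\mu=1$ throughout.

**Example 1** Take $M=0$, $S=2$ and $(\lambda(0),\lambda(1),\lambda(2))=(1/2,3,4)$.

For $N=3$ we have $A^{\sigma_0}=0$, $A^{\sigma_1}=1/4<4/15=\beta_1$ and $A^{\sigma_2}=10/29<2/5=\beta_2$. The product is fully indexable for every $h$. The hypothesis of [5, Theorem 1] fails once $h>D/27$.

For $N=4$ we have $A^{\sigma_3}=14/39<2/5=\beta_3$, but $A^{\sigma_2}=10/33>4/15=\beta_2$. Corollary 1 gives $\bar h=h_2=D/34$. The hypothesis of [5, Theorem 1] fails once $h>h_3=D/112$.

**Example 2** Keep these production rates and take $M=N=\infty$. For $i\ge-1$, (13) gives $q_i(1)=\frac35\,3^{-(i+1)}$ and $q_i(2)=\frac47\,4^{-(i+1)}$. The intervals in (14) overlap from $i=3$ onwards. Among values $h/(h+b)\le4/7$, the product is fully indexable exactly when
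$$\frac h{h+b}\in\Big[\frac1{135},\frac1{112}\Big]\cup\Big[\frac1{45},\frac1{28}\Big]\cup\Big[\frac1{15},\frac17\Big]\cup\Big[\frac15,\frac47\Big].$$
So full indexability can be gained and lost several times as $h$ increases.

In the computations of [5, Sect. 4.2], the optimal level in a fixed state either rose with $c$, or rose and then fell to zero. Each unit of resource then had at most two fair charges. For the first unit in a state $i\ge n$, Lemma 4 and the concavity of $\gamma$ explain this, since they show that $\{c:v_i(c)>\theta_0\}$ is a bounded interval or is empty. The pattern does not hold in general.

**Example 3** Take $M=0$, $N=3$, $h=1$, $D=10.75$ and $S=22$. Let $\lambda(0)=0.1$, $\lambda(1)=1$ and
$$\lambda(a)=1.4+0.24(a-2)-0.0005(a-2)^2,\qquad 2\le a\le22 .$$
The increments of $\lambda$ are $0.9,\ 0.4,\ 0.2395,\dots,0.2205$, and $\lambda(22)=6$. At $c=1$, equations (6) are solved by
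$$\gamma=4.25,\qquad v_0=4.75,\qquad v_1=2.5,\qquad v_2=1.25 ,$$
with $\psi(v_0)=6.5$, $\psi(v_1)=1.5$ and $\psi(v_2)=0.25$. Here $v_0>\theta_{21}$, $v_1=\theta_1$ and $\theta_0<v_2<\theta_1$.

By continuity, for $c$ near $1$ the optimal levels in states $0,1,2$ are either $(22,1,1)$ or $(22,2,1)$. Under both policies,
$$E[f\mid X\le1]=\frac{16.75}{7}<2.5=E[f\mid X>1].$$
So $v_1$ decreases strictly through $\theta_1$ at $c=1$.

For small $c$ the policy which always idles is optimal. Under $\sigma_2$ we have $E[f\mid X>1]=23/11<16.75/7$ and $E[f\mid X\le2]=88.75/43<3$. Hence $u_0,u_1>0>u_2$ under $\sigma_2$, which is therefore the unique optimal policy for large $c$.

The optimal level in state $1$ is thus $0$ for small $c$, $2$ just below $c=1$, $1$ just above $c=1$, and $22$ for large $c$. The second unit of resource in this state has at least three fair charges.

## Appendix A: Proof of Lemma 1

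A regular policy has geometric tails and so is stable. If $M=\infty$ and $\pi$ uses $S$ in all states up to and including $i$, then
$$v_i^\pi(c)=\frac{c\ell_i+S-\gamma^\pi(c)}{\lambda(S)-\mu}. \tag{15}$$
By (5) and (15), $v^\pi$ grows at most linearly for regular $\pi$. So (3) and (4) apply.

Fix a compact interval $J\subset(0,\infty)$. Let $\mathcal C_k$ be the finite class of policies which idle in states $i\ge k$ if $N=\infty$, and use $S$ in states $i\le-k$ if $M=\infty$. For $c\in J$, let $\pi$ be best in $\mathcal C_k$. The classes increase with $k$, so $\gamma^\pi(c)$ is bounded uniformly in $c\in J$ and $k\ge1$.

If $N=\infty$ then $m_i\to\infty$ as $i\to\infty$. If $M=\infty$ then $\ell_i\to\infty$ as $i\to-\infty$. By (5) and (15), one value of $k$ therefore ensures, for all $c\in J$, that the prescribed level is the unique maximiser for $\psi(v_i^\pi)$ in every state where $\mathcal C_k$ prescribes one.

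In any other state $i<N$, changing $\pi(i)$ alone gives another member of $\mathcal C_k$. By (3), $\pi(i)$ must be a maximiser there too. So (2) becomes (6). Now (3) shows that $\pi$ is optimal, and that a stable policy $\pi'$ is optimal exactly when it chooses maximisers in all states.

Every policy $\pi'$ which chooses maximisers lies in $\mathcal C_k$, and satisfies (2) with the sequence $v^\pi$. Multiplying by $p^{\pi'}(j)$ and summing over $j\le i$ gives $v_i^{\pi'}=v_i^\pi$. On $J$, $\gamma$ is the minimum of the affine functions $\gamma^{\pi'}$ with $\pi'\in\mathcal C_k$.

Finally let $\Omega$ be finite, and let $(\gamma,v)$ be any solution of (6) with zero end values. Let $\pi$ choose maximisers for it. The same summation gives $\gamma=\gamma^\pi(c)$ and $v=v^\pi(c)$, and (3) shows that $\pi$ is optimal. □

## Appendix B: Proof of Theorem 5

Let $\bar a=\max\{a:\lambda(a)<\mu\}$. If $\bar a<S$, put $\theta=\theta_{\bar a}$ and $\alpha=\bar a+\theta\{\mu-\lambda(\bar a)\}$. Concavity then gives
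$$a\ge\alpha+\theta\{\lambda(a)-\mu\},\qquad\text{with equality for }a=\bar a,\ \bar a+1. \tag{16}$$
If $\bar a=S$, put $\alpha=\infty$. We treat small and large $c$ separately.

*Small $c$, with $M<\infty$.* Let $\mathcal C$ be the finite class of policies which use one constant level, at most $\bar a$, in all states $i\ge0$. These policies are stable. Their least cost $\gamma^\circ(c)$ increases continuously from $0$ to $\infty$. Define $c_0$ by $\gamma^\circ(c_0)=\alpha$, with $c_0=\infty$ if $\alpha=\infty$.

Let $c\le c_0$, and let $\pi$ be best in $\mathcal C$, with constant level $a$. Since $f$ vanishes on the positive states,
$$v_i^\pi(c)=y=\frac{\gamma^\circ(c)-a}{\mu-\lambda(a)},\qquad i\ge0 .$$
By (3), $\pi(i)$ is a maximiser for each $i<0$, and $a$ maximises $\lambda(a')y-a'$ over $a'\le\bar a$. If $a<\bar a$ this gives $y\le\theta_a$. If $a=\bar a<S$, the same inequality follows from $\gamma^\circ(c)\le\alpha$. Hence $a$ is a maximiser over all levels, and $(\gamma^\circ,v^\pi)$ solves (6). Also $y\ge0$, because either $a=0$ or $y\ge\theta_{a-1}$.

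The function $\delta(i)=-\sum_{j<i}v_j^\pi$ is thus bounded above, and it has bounded increments. Equation (6) and Dynkin's formula show that any policy incurs expected cost at least
$$\gamma^\circ(c)T+\delta(X_0)-\sup\delta$$
over $[0,T]$. So $\pi$ is optimal.

Since $\psi$ is strictly increasing, (6) determines $v$ from $\gamma^\circ(c)$ and $v_{-M-1}=0$. Thus $v$ does not depend on which best policy is chosen. It is continuous and piecewise affine, with slopes $u_i^\pi$. These slopes are positive, because $f$ is non-increasing and $f(-M)>f(-M+1)$. The policy $\pi_c$ which chooses the smallest maximisers lies in $\mathcal C$, is optimal by (3), and is non-decreasing in $c$ up to $c_0$. If $c_0=\infty$ the proof is complete.

*A lower bound for large $c$.* If $M=\infty$, set $c_0=0$. We claim that every policy costs at least $\alpha$ when $c>c_0$. For $M<\infty$ this holds because costs increase with $c$.

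For $M=\infty$, (16) shows that the expected resource used over $[0,T]$ is at least $\alpha T+\theta(EX_T-X_0)$. If the average cost is finite, $EX_T^-$ stays bounded along some sequence $T\to\infty$. The claim follows.

*A policy attaining the bound.* Let $\pi_\infty$ use $S$ in the negative states. Starting from $w_0=1$, define for $i\ge0$
$$\pi_\infty(i)=\begin{cases}\bar a+1,&w_i\le1,\\ \bar a,&w_i>1,\end{cases}\qquad w_{i+1}=\rho_{\pi_\infty(i)}w_i .$$
By induction, $\rho_{\bar a}\le w_i\le\rho_{\bar a+1}$ for all $i\ge0$. Extend $w$ to the negative states by detailed balance. It is then a reversible measure of infinite mass, so $P(X_t=j)\to0$ for every $j$.

Reversibility also gives $P(X_t=j)\le w_j/w_{X_0}$, and $\sum_{j\le0}w_j\{1+f(j)\}$ is finite. By dominated convergence,
$$E\big[\{1+f(X_t)\}I(X_t\le0)\big]\to0. \tag{17}$$
In particular, the average inventory cost is zero.

Let $\phi(i)=\sum_{j=1}^iw_j^{-1}$, with $\phi(i)=0$ for $i\le0$. The generator applied to $\phi$ equals $\mu I(i=0)$. By (17), $E\phi(X_T)=o(T)$. Since $\phi(i)\ge i^+/\rho_{\bar a+1}$, we get $EX_T^+=o(T)$.

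In states $i\ge1$ the drift of $X^+$ is $\lambda(\pi_\infty(i))-\mu$, and equality holds in (16). Using (17) once more, the expected resource used over $[0,T]$ is
$$\alpha T+\theta EX_T^++o(T)=\alpha T+o(T).$$
Thus $\pi_\infty$ is optimal for every $c>c_0$. When $M<\infty$, it uses at least as much resource in every state as any member of $\mathcal C$. Taking $\pi_c=\pi_\infty$ for $c>c_0$ completes a family satisfying Definition 1. □
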